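# Monte Carlo EM with polylogarithmic simulation schedules: convergence under heavy tails, and to local maxima in analytic exponential families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fort and Moulines (2003) proved almost-sure convergence of the stable Monte Carlo EM algorithm for curved exponential families when the sample sizes satisfy $\sum_n m_n^{-p/2}<\infty$, where $p\ge2$ is a moment exponent. For geometrically mixing samplers with a warm start, we obtain their conclusions as soon as $m_n/(\log n)^2\to\infty$. For exact sampling, $m_n/\log n\to\infty$ suffices. Both rates are sharp, and only a moment of some order greater than one is needed. The exponential structure is replaced by a Lipschitz condition together with uniqueness and continuity of the M step. For analytic exponential families and nondegenerate samplers, we then show that all limit points are local maxima if, in addition, $m_n$ is nondecreasing and at most $(\log n)^{2+o(1)}$. The stationary points may be degenerate and nonisolated. For every $\alpha>0$, this last conclusion fails in some analytic model when $m_n=\lceil(n+1)^\alpha\rceil$.

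*Key words and phrases.* Monte Carlo EM algorithm, Markov chain Monte Carlo, simulation schedule, degenerate saddle point, Łojasiewicz inequality.

## Introduction

Likelihood inference with latent variables requires maximizing an integral
$$g(\theta):=\int_{\mathcal X}h(z;\theta)\,\mu(dz),\qquad h>0 .$$
The EM algorithm [Dempster, Laird and Rubin (1977)] repeatedly maximizes a conditional expectation of $\log h$. The Monte Carlo EM (MCEM) algorithm of Wei and Tanner (1990) replaces this expectation, at iteration $n$, by an average of $m_n$ simulated values. We ask how fast $m_n$ must grow, and which stationary points can be limits.

After early work such as Chan and Ledolter (1995), the reference answer to the first question became Theorem 3 of Fort and Moulines (2003); see the review by Neath (2013). It concerns curved exponential families and requires $\sum_n m_n^{-p/2}<\infty$, so a nondecreasing schedule must grow at least like $n^{2/p}$. Lartigue, Durrleman and Allassonnière (2020) adapted it to deterministic approximations. Karimi, Wai, Moulines and Li (2022) treated incremental schemes outside exponential families under $\sum_n m_n^{-1/2}<\infty$. These analyses control the size of the Monte Carlo error. That method yields logarithmic schedules when exponential moments exist [compare Homem-de-Mello (2003)], but not for heavy tails.

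Our first result, Theorem 1, controls only the *decreases of the likelihood*. A decrease forces a likelihood ratio to be large, which is exponentially unlikely whatever the tails. For geometrically mixing samplers with a warm start, and under the model assumptions of Section 2.1, this gives sharp polylogarithmic schedules with a moment of any order greater than one.

On the second question, Fort and Moulines (2003) assume isolated stationary points and appeal to Brandière (1998). Results of that type exclude linearly unstable points; see Pemantle (1990) and, recently, Qiu, Ma, Milzarek and Zhang (2026). Degenerate points were studied in dimension one by Appleby, Kelly, Mao and Rodkina (2010) and Karatapanis (2018). Azizian, Iutzeler, Malick and Mertikopoulos (2024) allow degenerate critical sets in any dimension, but their results concern invariant measures of constant-step stochastic gradient descent.

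Our second result, Theorem 3, concerns analytic exponential families, nondegenerate samplers and slow schedules such as $m_n=\lceil(\log n)^2\log\log n\rceil$. It shows that every limit point of MCEM is almost surely a local maximum, with no condition on the Hessian and no added noise.

Section 1 defines the algorithm, Sections 2 and 3 state the two theorems, and Section 4 examines their sharpness. The proofs occupy Sections 5–7.

## 1. The stable Monte Carlo EM algorithm

Let $\Theta\subseteq\mathbb R^l$, let $\mu$ be a $\sigma$-finite Borel measure on $\mathcal X\subseteq\mathbb R^d$, and fix $\theta_0\in\Theta$. Put $\ell:=\log g$ and $\pi_\theta(dz):=h(z;\theta)\mu(dz)/g(\theta)$. Let $\mathcal P$ be the convex hull of the Dirac masses and the measures $\pi_\theta$. For $\nu\in\mathcal P$, define
$$Q(\theta;\nu):=\int\log\frac{h(z;\theta)}{h(z;\theta_0)}\,\nu(dz),\qquad \hat\theta[\nu]:=\arg\max_{\theta\in\Theta}Q(\theta;\nu).$$
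Assumption A1 below makes these definitions meaningful. The EM map is $T(\theta):=\hat\theta[\pi_\theta]$, and $\mathcal L$ denotes its set of fixed points.

Let $P_\theta$ be a Markov kernel with invariant law $\pi_\theta$, and let $\lambda_\theta$ be an initial law, both measurable in $\theta$. Write $\mathbb P_\theta$ for the law of the corresponding chain $\{Z_j\}_{j\ge0}$, and set $\nu_m:=m^{-1}\sum_{j=1}^m\delta_{Z_j}$. Sampling is *exact* if $P_\theta(z,\cdot)=\lambda_\theta=\pi_\theta$.

We use the stabilization of Fort and Moulines (2003). Let $\{\mathcal K_n\}$ be increasing compact subsets of $\Theta$, with $\theta_0\in\mathcal K_0$, such that every compact subset of $\Theta$ lies in one of them. Set $p_0:=0$. At iteration $n$, run a new chain with law $\mathbb P_{\theta_n}$, compute $\theta_n^+:=\hat\theta[\nu_{m_n}]$, and set
$$(\theta_{n+1},p_{n+1}):=\begin{cases}(\theta_n^+,\,p_n)&\text{if }\theta_n^+\in\mathcal K_{p_n},\\(\theta_0,\,p_n+1)&\text{otherwise.}\end{cases}$$

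## 2. Convergence with polylogarithmic schedules

### 2.1. Model assumptions

**A1.** (a) $g$ is positive, finite and continuous, and $\{g\ge t\}$ is compact for every $t>0$.

(b) There is a continuous map $\chi:\Theta\to\mathbb R^{d'}$ with the following property. For every compact $\mathcal K\subseteq\Theta$, there are $p>1$ and a measurable $B:\mathcal X\to[0,\infty)$ such that $\sup_{\theta\in\mathcal K}\pi_\theta(B^p)<\infty$ and
$$|\log h(z;\theta)-\log h(z;\theta')|\le B(z)\,|\chi(\theta)-\chi(\theta')|,\qquad\theta,\theta'\in\mathcal K .$$

(c) The maximizer $\hat\theta[\nu]$ exists, is unique, and is continuous along every line segment of $\mathcal P$.

**A2.** The set $g(\mathcal L)$ contains no interval of the form $(0,t)$, $t>0$.

A curved exponential family has
$$\log h(z;\theta)=L(S(z);\theta),\qquad L(s;\theta):=\phi(\theta)+\langle s,\psi(\theta)\rangle, \tag{1}$$
where $S$ takes values in a convex set $\mathcal S\subseteq\mathbb R^q$. Then $\hat\theta[\nu]=\hat\theta(\nu(S))$, where $\hat\theta(s)$ maximizes $L(s;\cdot)$. Conditions M1 and M2 of Fort and Moulines (2003), with their standing assumption of a unique maximizer, imply A1 whenever $\pi_\theta(|S|^p)$ is bounded on compact sets for some $p>1$. Indeed, take $\chi=(\phi,\psi)$ and $B=1+|S|$. Their condition M3 makes $g(\mathcal L)$ compact or countable, and so implies A2.

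**Example (logit-normal model).** Let $\mu$ be standard Gaussian, $y_{ij}\in\{-1,1\}$, $\theta=(\beta,\varsigma)\in\mathbb R^l$ and
$$h(z;\theta)=e^{-|\theta|^2/2}\prod_{i,j}\bigl(1+\exp\{-y_{ij}(\langle x_{ij},\beta\rangle+\varsigma z_i)\}\bigr)^{-1}.$$
This penalized mixed model is not of the form (1). A1 holds with $\chi(\theta)=\theta$ and $B(z)=C(1+|z|)$, part (c) following from strong concavity. Since $g$ is smooth and $\nabla g=0$ on $\mathcal L$, Sard's theorem gives A2.

### 2.2. Monte Carlo approximation

**A3.** For every compact $\mathcal K\subseteq\Theta$, there are $C<\infty$ and $\rho\in(0,1)$ such that, for $\theta\in\mathcal K$ and $k\ge1$,
$$\text{(a)}\quad\int\pi_\theta(dz)\,\|P_\theta^k(z,\cdot)-\pi_\theta\|_{\rm TV}\le C\rho^k,\qquad\qquad\text{(b)}\quad\lambda_\theta\le C\pi_\theta .$$

Part (a) is the usual consequence of locally uniform drift and minorization conditions, which are also how Fort and Moulines verify their moment assumption M4. Part (b) is the warm start. In model (1), it holds for the normalized restriction of $\mu$ to any set of finite positive measure on which $S$ is bounded.

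Set $r(m):=m$ for exact sampling and $r(m):=\sqrt m$ otherwise.

**A4.** $\sum_n\exp\{-\varepsilon\, r(m_n)\}<\infty$ for every $\varepsilon>0$.

This holds if $m_n/(\log n)^2\to\infty$ or, for exact sampling, if $m_n/\log n\to\infty$.

**Example (continued).** Since $h\le1$, the independence sampler with proposal $\mu$ satisfies $P_\theta(z,\cdot)\ge g(\theta)\pi_\theta$. Hence A3 holds when $\lambda_\theta$ is $\mu$ conditioned on the unit ball.

### 2.3. Almost-sure convergence

Let $\Lambda$ be the set of limit points of $\{\theta_n\}$ in $\Theta$.

**Theorem 1.** *Assume A1–A4. With probability one:*

(i) *$\{p_n\}$ is eventually constant and $\{\theta_n\}$ stays in a compact subset of $\Theta$.*

(ii) *$[\liminf_n g(\theta_n),\limsup_n g(\theta_n)]=g(\mathcal L\cap\Lambda)$. In particular, $g(\theta_n)$ converges to a connected component of $g(\mathcal L)$.*

(iii) *If $g(\mathcal L\cap\Lambda)$ has empty interior, then $g(\theta_n)$ has a limit $g^*$ and $\theta_n$ converges to the set $\{\theta\in\mathcal L:g(\theta)=g^*\}$.*

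The proof is in Section 5. These statements contain all the conclusions of Theorem 3 of Fort and Moulines (2003). Their M4 admits some kernels and initial laws that A3 excludes, but Remark 5 shows that M4 alone permits no slower schedule when $p>2$.

**Remark 2.** Take $r(m)=\sqrt m$. In Theorem 1, A3(b) can be replaced by $\|\lambda_\theta P_\theta^k-\pi_\theta\|_{\rm TV}\le C\rho^k$ if each run is preceded by a burn-in of $\lceil\sqrt m\,\rceil$ steps. The retained states are then within $C\rho^{\sqrt m}$ of a stationary chain in total variation. This leaves Proposition 9 below unchanged, and the proof uses nothing else about the sampler.

## 3. Convergence to local maxima

**A5.** The model has the form (1), with $\Theta$ open and $\mathcal S$ open and convex. For every $s\in\mathcal S$, $L(s;\cdot)$ has a unique maximizer $\hat\theta(s)$. The maps $\phi,\psi,\hat\theta$ are real analytic. The set $\psi(\Theta)$ lies in the interior of $\{K<\infty\}$, where $K(\eta):=\log\int e^{\langle\eta,S\rangle}d\mu$.

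**A6.** The asymptotic covariance $\Sigma_\theta:=\lim_m m\operatorname{Cov}(\nu_m(S))$ of the stationary chain is positive definite, uniformly on compact subsets of $\Theta$.

**A7.** For every $\delta>0$, there are arbitrarily large integers $M$ such that $M\le m_n\le2M$ for at least $\exp(M^{1/2-\delta})$ consecutive indices $n$.

Under A3 and A5, condition A6 holds for every reversible sampler if the representation is minimal, that is, if no nonzero linear form in $S$ is $\mu$-a.e. constant. This follows from a spectral argument as in Roberts and Rosenthal (1997). Inequality (2) below confines the spectral measure of every bounded centered function to $[-\sqrt\rho,\sqrt\rho]$. By density, the same holds for centered square integrable functions. Hence $\Sigma_\theta\ge\frac{1-\sqrt\rho}{1+\sqrt\rho}\operatorname{Cov}_{\pi_\theta}(S)$.

Condition A7 holds if $m_n$ is nondecreasing, unbounded and at most $(\log n)^{2+o(1)}$. Otherwise, counting indices in dyadic ranges of $m_n$ would give $\log n\le Cm_n^{1/2-\delta}$ for some $\delta\in(0,1/2)$. Thus the schedule $m_n=\lceil(\log n)^2\log\log n\rceil$, $n\ge3$, satisfies both A4 and A7. Between the runs required by A7, the sample sizes may be arbitrarily large.

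**Theorem 3.** *Assume A1–A7. With probability one, $\{\theta_n\}$ converges to a compact connected component of $\mathcal L$, every point of which is a local maximizer of $g$. In particular, if the points of $\mathcal L$ are isolated, then $\{\theta_n\}$ converges to a single local maximizer.*

The proof is in Section 6.

**Example (Gaussian mixture).** Fit $\sum_{k\le J}w_k\mathcal N(a_k,1)$ to $N$ real observations, not all equal, and multiply the likelihood by the penalty $\prod_kw_ke^{-a_k^2/2}$. Let $n_k$ and $t_k$ be the number and the sum of the observations allocated to component $k$. The statistic $(n_k,t_k)_{k<J}$ is bounded and minimal, and the M step is
$$w_k=\frac{n_k+1}{N+J},\qquad a_k=\frac{t_k}{n_k+1}.$$
This is analytic on $\mathcal S=\{n_k>-1\text{ for all }k\le J\}$, and the penalty makes the level sets compact. With exact sampling and the schedule above, Theorem 3 therefore applies to every such data set and every $J\ge2$.

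## 4. Sharpness of the schedules

Consider $\Theta=\mathcal X=\mathcal S=(0,\infty)$, Lebesgue measure $\mu$, $S(z)=z$ and $h(z;\theta)=\theta^2e^{-\theta(1+z)}$. Then $g(\theta)=\theta e^{-\theta}$, $\pi_\theta$ is exponential with rate $\theta$, $\hat\theta(s)=2/(1+s)$ and $\mathcal L=\{1\}$. Take $\theta_0\ne1$.

**Proposition 4.** *In this model, use either exact sampling or the kernel $P_\theta(z,\cdot)=\frac12(\delta_z+\pi_\theta)$ with $\lambda_\theta=\pi_\theta$. The probability that $\theta_n\to1$ is one if A4 holds, and zero otherwise.*

**Remark 5.** Condition M4 of Fort and Moulines requires $\mathbb E_\theta|\nu_m(S)-\pi_\theta(S)|^p\le Cm^{-p/2}$ and $\sum_k|\mathbb E_\theta S(Z_k)-\pi_\theta(S)|\le C$ on compact sets. Let $p>2$ and $z_k:=3+1/k$. In the model above, alter the exact kernel on a null set by sending $z_k$ to $z_{k-1}$ for $k\ge2$. Start at $z_\tau$, where $\mathbb P(\tau=k)\propto k^{-1-p/2}$. Then M4 holds, since $\mathbb E\tau<\infty$ and $\mathbb E(\tau\wedge m)^p\le Cm^{p/2}$. However, $\mathbb P_\theta(\nu_m(S)\ge3)\ge cm^{-p/2}$. By the conditional Borel–Cantelli lemma, convergence to $1$ requires $\sum_nm_n^{-p/2}<\infty$.

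Theorem 3 also needs an upper restriction on the schedule.

**Proposition 6.** *Let $\alpha>0$ and $m_n=\lceil(n+1)^\alpha\rceil$. There is a model with exact sampling that satisfies A1–A6, in which $0$ is not a local maximizer of $g$, and yet $\mathbb P(\theta_n\to0)>0$ whenever $\mathcal K_0$ is a neighborhood of $0$.*

Both propositions are proved in Section 7. We do not decide whether Theorem 3 extends to all subpolynomial schedules satisfying A4.

## 5. Proof of Theorem 1

The positive constants $C,c$ may change from line to line. They are uniform in $m$, and in $\theta$ over the compact set under consideration.

By A3(b), the expectation of a nonnegative variable under $\mathbb P_\theta$ is at most $C$ times its stationary expectation. For the stationary chain, A3(a) and the covariance inequality of Davydov (1968) give
$$|\operatorname{Cov}(Y,Y')|\le C\rho^{k/2}\|Y\|_4\|Y'\|_4 \tag{2}$$
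whenever $Y$ depends on $(Z_j)_{j\le i}$ and $Y'$ on $(Z_j)_{j\ge i+k}$.

### 5.1. One iteration

**Lemma 7.** *Let $\mathcal K$ and $B$ be as in A1(b), and let $\theta\in\mathcal K$.*

(a) *If $|f|\le B$, then $\mathbb E_\theta|\nu_m(f)-\pi_\theta(f)|\le Cm^{-c}$.*

(b) *If $0<t\le1$ and $\pi_\theta(e^f)\le e^{-t}$, then $\mathbb P_\theta(\nu_m(f)\ge0)\le Cm\,e^{-ct\,r(m)}$.*

*The constants do not depend on $f$ or $t$.*

*Proof.* We may assume stationarity.

(a) By (2), the average of $f\mathbf 1\{B\le m^{1/4}\}$ has variance at most $Cm^{-1/2}$. The rest of $f$ has $L^1(\pi_\theta)$ norm at most $Cm^{-(p-1)/4}$.

(b) For exact sampling, apply Markov's inequality to $\exp\sum_jf(Z_j)$. Otherwise we use the standard decoupling of mixing sequences [see Yu (1994)]. Split $\{1,\dots,m\}$ into residue classes modulo $b:=\lceil\sqrt m\,\rceil$. Each class has at least $\sqrt m/4$ elements. Replacing transitions by independent draws, one at a time starting from the last, shows that a class of size $k$ has law within $Ck\rho^b$ of $\pi_\theta^{\otimes k}$ in total variation. If $\nu_m(f)\ge0$, then the sum over some class is nonnegative. The probability is therefore at most $be^{-t\sqrt m/4}+Cm\rho^b$. ∎

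Jensen's inequality gives
$$Q(\theta';\pi_\theta)-Q(\theta;\pi_\theta)\le\ell(\theta')-\ell(\theta). \tag{3}$$
Let $\Delta(\theta)\ge0$ be the supremum of the left side over $\theta'$. It is attained at $T(\theta)$, so $\ell(T(\theta))\ge\ell(\theta)+\Delta(\theta)$. By uniqueness, $\mathcal L=\{\Delta=0\}$.

The map $\theta\mapsto\pi_\theta$ is continuous in total variation, by Scheffé's lemma. Together with the Lipschitz bound and the uniform integrability in A1(b), this makes the left side of (3) continuous in $\theta$. Hence $\Delta$ is lower semicontinuous and $\mathcal L$ is closed in $\Theta$.

The next lemma replaces an M step that may land far away by a point in a compact level set.

**Lemma 8.** *Let $a<\Delta(\theta)$, and let $\nu\in\mathcal P$ satisfy $\ell(\hat\theta[\nu])\le\ell(\theta)+a$. There is $\theta'$ with $\ell(\theta')=\ell(\theta)+a$ such that $Q(\theta';\nu)\ge Q(\vartheta;\nu)$ for every $\vartheta$ with $Q(\vartheta;\pi_\theta)-Q(\theta;\pi_\theta)>a$.*

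*Proof.* Put $\nu^u:=(1-u)\pi_\theta+u\nu$. The continuous function $u\mapsto\ell(\hat\theta[\nu^u])$ exceeds $\ell(\theta)+a$ at $0$ and does not exceed it at $1$. It thus takes this value at some $u\in(0,1]$. Let $\theta':=\hat\theta[\nu^u]$. The affine function $v\mapsto Q(\theta';\nu^v)-Q(\vartheta;\nu^v)$ is negative at $0$, by (3), and nonnegative at $u$. It is therefore nonnegative at $1$. ∎

For integers $j\ge1$, define $A_j:=\{\ell\ge-j,\ \Delta\ge2/j\}$.

**Proposition 9.** *Fix $j$ and let $D:=\ell(\theta)-\ell(\hat\theta[\nu_m])$.*

(a) *If $\ell(\theta)\ge-j$ and $0<t\le1$, then $\mathbb P_\theta(D\ge t)\le Cm^Ce^{-ct\,r(m)}$.*

(b) *If $\theta\in A_j$, then $\mathbb P_\theta(D\ge-1/j)\le Cm^{-c}$.*

*Proof.* Apply A1(b) to $\mathcal K:=\{\ell\ge-j-1\}$. For $\eta\le1$, every subset of $\mathcal K$ contains an $\eta$-net of at most $C\eta^{-d'}$ points for the pseudometric $|\chi(\theta)-\chi(\theta')|$.

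(a) We use likelihood ratios and a covering, in the tradition of Wald (1949). The bound is trivial for $t<1/m$, so assume $t\ge1/m$. Let $R\ge1$, and choose a $t/(2R)$-net of $\{\ell=\ell(\theta)-t\}$. Suppose that $D\ge t$ and $\nu_m(B)\le R$. By Lemma 8 with $a=-t$ and $\vartheta=\theta$, some point $\theta''$ of the net satisfies $\nu_m(f)\ge0$, where
$$f:=\log\frac{h(\cdot;\theta'')}{h(\cdot;\theta)}+\frac t2,\qquad\pi_\theta(e^f)=\frac{g(\theta'')}{g(\theta)}e^{t/2}=e^{-t/2}.$$
Markov's inequality and Lemma 7(b) give
$$\mathbb P_\theta(D\ge t)\le C/R+C(Rm)^{d'}m\,e^{-ct\,r(m)}.$$
Take $R=\exp\{ct\,r(m)/(d'+1)\}$.

(b) Put $f_{\theta'}:=\log\{h(\cdot;\theta')/h(\cdot;T(\theta))\}$, and note that $T(\theta)\in\mathcal K$. Suppose that $D\ge-1/j$. Lemma 8 with $a=1/j$ and $\vartheta=T(\theta)$ gives $\theta'\in\mathcal K$ with $\nu_m(f_{\theta'})\ge0$, whereas (3) gives $\pi_\theta(f_{\theta'})\le-1/j$.

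Let $R:=1+\sup_{\vartheta\in\mathcal K}\pi_\vartheta(B)$ and fix a $1/(4jR)$-net of $\mathcal K$. Then either $\nu_m(B)>R$, or $(\nu_m-\pi_\theta)(f_{\theta''})\ge1/(2j)$ for some $\theta''$ in the net. Since $|f_{\theta''}|\le CB$, Lemma 7(a) bounds the probability of each of these finitely many events. ∎

### 5.2. Proof of Theorem 1

Put $D_n:=\ell(\theta_n)-\ell(\theta_n^+)$. We first show that, almost surely, the following hold for every $j$.

- **(P1)** $\limsup_nD_n\mathbf 1\{\ell(\theta_n)\ge-j\}\le0$.
- **(P2)** If $\theta_n\in A_j$ infinitely often, then $D_n<-1/j$ infinitely often.
- **(P3)** Beyond some finite time, there is no finite interval $I$ of integers such that
$$\theta_n\in A_j\ \text{ and }\ -1/j\le D_n\le1\ \text{ for all }n\in I,\qquad\sum_{n\in I}D_n\ge\frac1{2j}. \tag{4}$$

A4 implies that $m_n\to\infty$ and that $\sum_nm_n^Ce^{-\varepsilon r(m_n)}<\infty$ for all $C,\varepsilon>0$. Thus (P1) follows from Proposition 9(a) and the Borel–Cantelli lemma. Property (P2) follows from Proposition 9(b) and Lévy's conditional version of that lemma.

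For (P3), let $\theta\in A_j$ and $D_+:=\max(D,0)$. Integrating Proposition 9(a) gives $\mathbb E_\theta[e^{c'r(m)D_+};D\le1]\le Cm^C$ for some $c'>0$. By Hölder's inequality and Proposition 9(b), for $0<u<1$,
$$\mathbb E_\theta\bigl[e^{uc'r(m)D_+};\,-1/j\le D\le1\bigr]\le(Cm^C)^u(Cm^{-c})^{1-u}.$$
Fix $u$ so small that the right side tends to zero. It is then at most $1/2$ for $m=m_n$ and all $n\ge n_1$, say.

On the event (4), $\sum_Ir(m_n)(D_n)_+\ge\min_Ir(m_n)/(2j)$. For $I\subset[n_1,\infty)$, successive conditioning and Markov's inequality therefore bound the probability of (4) by
$$2^{-|I|}\exp\{-\varepsilon\min_{n\in I}r(m_n)\}\le2^{-|I|}\sum_{n\in I}e^{-\varepsilon r(m_n)},\qquad\varepsilon:=\frac{uc'}{2j}.$$
Each $n$ lies in at most $k$ intervals of length $k$. The sum over $I$ is thus at most $\sum_kk2^{-k}\sum_ne^{-\varepsilon r(m_n)}<\infty$, which proves (P3).

Now fix a trajectory satisfying (P1)–(P3).

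*Claim.* Let $w\notin\ell(\mathcal L\cap\Lambda)$. For every large $j$, with $\eta:=1/(2j)$, there is $n_0$ such that
$$n_0\le n\le k,\quad\ell(\theta_n)>w+\eta,\quad p_k=p_n\quad\Longrightarrow\quad\ell(\theta_k^+)\ge w-\eta. \tag{5}$$

For every large $j$, only finitely many $n$ satisfy both $|\ell(\theta_n)-w|\le\eta$ and $\theta_n\notin A_j$. Otherwise, some subsequence would have $\ell(\theta_n)\to w$ and $\Delta(\theta_n)\to0$. Compactness and lower semicontinuity would then give $w\in\ell(\mathcal L\cap\Lambda)$.

Choose $n_0$ beyond these exceptions and beyond the time in (P3). By (P1), we may also require that $D_n\le\eta$ whenever $n\ge n_0$ and $\ell(\theta_n)\ge w-\eta$.

Suppose that (5) fails for some $n$, and take $k$ minimal. There is no reinitialization between $n$ and $k$, and $\ell(\theta_i)\ge w-\eta$ for $n\le i\le k$. Let $i$ be the last index in this range with $\ell(\theta_i)>w+\eta$. Then $\ell(\theta_i^+)>w$, so $i<k$. For $v\in I:=\{i+1,\dots,k\}$, we have $|\ell(\theta_v)-w|\le\eta$ and $\ell(\theta_v^+)\le w+\eta$. Moreover,
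$$\sum_{v\in I}D_v=\ell(\theta_{i+1})-\ell(\theta_k^+)>\eta .$$
Thus $I$ satisfies (4), a contradiction. The claim follows.

*Proof of (i).* By A2, choose $w<\ell(\theta_0)$ outside $\ell(\mathcal L)$. Take $j$ so large that the claim holds and $w+\eta<\ell(\theta_0)$. If $p_n\to\infty$, there is $n\ge n_0$ with $\theta_n=\theta_0$ and $\mathcal K_{p_n}\supseteq\{\ell\ge w-\eta\}$. By (5), no later reinitialization occurs, which is a contradiction. Hence $p_n$ has a final value $p_\infty$, and all iterates lie in $\mathcal K_{p_\infty}$.

*Proof of (ii) and (iii).* Let $a\le b$ be the lower and upper limits of $\ell(\theta_n)$. The compact set $\ell(\mathcal L\cap\Lambda)$ lies in $[a,b]$. By (5) and (i), it contains $(a,b)$, so it equals $[a,b]$ if $a<b$. If $a=b$, then $D_n\to0$, and (P2) forces $\Delta(\theta_n)\to0$. Hence $\varnothing\ne\Lambda\subseteq\mathcal L$. This completes (ii). The hypothesis of (iii) forces $a=b$, so (iii) follows as well. ∎

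## 6. Proof of Theorem 3

We work in the space of sufficient statistics. Define
$$\bar S(\theta):=\pi_\theta(S),\qquad G:=\bar S\circ\hat\theta,\qquad W:=\ell\circ\hat\theta,\qquad\mathcal Z:=\{s\in\mathcal S:G(s)=s\}.$$
Let $\tilde S_n$ be the value of $\nu_{m_n}(S)$ at iteration $n$.

### 6.1. Deterministic results

Since $\ell=\phi+K\circ\psi$ and $\bar S=\nabla K\circ\psi$, the maps $\ell,G,W$ are analytic. Also, $\bar S:\mathcal L\to\mathcal Z$ is a homeomorphism with inverse $\hat\theta$. We use two classical facts [Bierstone and Milman (1988), Sections 2 and 6].

- **(F1)** (Łojasiewicz inequality.) If $f$ is analytic near $x_0$, then $|\nabla f|\ge c|f-f(x_0)|^{1-\gamma}$ near $x_0$, for some $c>0$ and $\gamma\in(0,1)$.
- **(F2)** The zero set of an analytic map is locally connected. Any two points of a compact component are joined within it by a path whose length is bounded by a constant depending only on the component.

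Put $V(s):=\operatorname{Cov}_{\pi_{\hat\theta(s)}}(S)$, which is positive definite by A6, and $|x|_s:=|V(s)^{-1/2}x|$. These norms are uniformly equivalent to the Euclidean norm for $s$ in a compact set.

**Lemma 10.**

(a) *On compact subsets of $\mathcal S$, $W\circ G-W\ge c|\nabla W|^2$. If $W(G(x))=W(x)$, then $G(x)\in\mathcal Z$.*

(b) *$\mathcal Z$ has countably many components. Each is compact and open in $\mathcal Z$, and $W$ is constant on it.*

(c) *If $s\in\mathcal Z$ and $\nabla^2W(s)\le0$, then $|G(x)-s|_s\le|x-s|_s+C|x-s|^2$, uniformly for $x,s$ in compact sets.*

(d) *If $s\in\mathcal Z$ is a local maximizer of $W$, then $\hat\theta(s)$ is a local maximizer of $g$.*

*Proof.* (a) Let $\theta=\hat\theta(x)$, so that $W(G(x))-W(x)\ge\Delta(\theta)$. The gradient of $L(\bar S(\theta);\cdot)$ at $\theta$ is $\nabla\ell(\theta)$. A gradient step with a small fixed step size gives $\Delta(\theta)\ge c|\nabla\ell(\theta)|^2$, and the chain rule gives $|\nabla W(x)|\le C|\nabla\ell(\theta)|$. If $W(G(x))=W(x)$, then $\theta\in\mathcal L$, so $G(x)=\bar S(\theta)\in\mathcal Z$.

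(b) Put $\Psi(s):=L(s;\hat\theta(s))$ and $H:=\nabla^2\Psi$. Then $\nabla\Psi=\psi\circ\hat\theta$ and $W=\Psi-\langle s,\nabla\Psi\rangle+K(\nabla\Psi)$. Consequently,
$$\nabla G=VH,\qquad\nabla W(s)=H(s)(G(s)-s).$$
Thus $\nabla W=0$ on $\mathcal Z$, and (F1) makes $W$ locally constant on $\mathcal Z$. A component on which $W=w$ is a closed subset of the compact set $\bar S(\mathcal L\cap\{\ell=w\})$. By (F2), the components are relatively open, and hence countable in number.

(c) At $s$, we have $\nabla^2W=HVH-H$. The symmetric matrix $A:=V^{1/2}HV^{1/2}$ therefore satisfies $A^2\le A$, so $0\le A\le I$. Since $\nabla G(s)=V^{1/2}AV^{-1/2}$, this derivative has norm at most one for $|\cdot|_s$. Apply Taylor's formula.

(d) For $\theta$ near $\hat\theta(s)$, we have $\ell(\theta)\le\ell(T(\theta))=W(\bar S(\theta))\le W(s)=\ell(\hat\theta(s))$. ∎

### 6.2. The simulation noise

**Lemma 11.** *Let $\theta$ range over a compact set, $M\le m\le2M$, $\sigma:=M^{-1/2}$ and $\xi:=\nu_m(S)-\bar S(\theta)$.*

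(a) *$|\mathbb E_\theta\xi|\le C\sigma^2$ and $\mathbb E_\theta|\xi|^4\le C\sigma^4$.*

(b) *For every $R$, there is $c_R>0$ such that $\mathbb P_\theta(|\xi-v|\le\sigma)\ge c_R$ for all large $M$ and all $|v|\le R\sigma$. In particular, $\mathbb E_\theta\xi\xi^t\ge c\sigma^2I$ for large $M$.*

*Proof.* By A5, all moments of $S$ under $\pi_\theta$ are bounded on compact sets.

(a) For the bias, apply (2) to $(d\lambda_\theta/d\pi_\theta)(Z_0)$ and $S(Z_k)$. For the fourth moment, let $f$ be a centered coordinate of $S$, and let $i_1\le\dots\le i_4$ have largest gap $k$. Applying (2) at that gap bounds the stationary expectation of $\prod_af(Z_{i_a})$ by
$$C\rho^{k/2}+C\rho^{(i_2-i_1+i_4-i_3)/2}.$$
These bounds sum to $O(m^2)$.

(b) Suppose that the bound fails along a sequence with $M\to\infty$. Pass to a subsequence on which $m/M$, $v/\sigma$ and $\Sigma_\theta$ converge, the last to some $\Sigma>0$.

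Divide the run into alternating gaps of length $\lceil m^{1/4}\rceil$ and blocks of length $a:=\lceil m^{1/2}\rceil$, starting with a gap. The gaps and the final incomplete piece contain $O(m^{3/4})$ indices. By (2), their contribution to $\sqrt m\,\xi$ tends to zero in $L^2$. By A3, the complete blocks are within $Cm\rho^{m^{1/4}}$ of independent stationary blocks in total variation. Each centered stationary block sum has covariance $a\Sigma_\theta+O(1)$ and fourth moment $O(a^2)$.

Lyapunov's central limit theorem gives $\sqrt m\,\xi\Rightarrow\mathcal N(0,\Sigma)$. This law charges every open ball, which is a contradiction. For the last assertion, take $v=2\sigma u$ with $|u|=1$. ∎

### 6.3. Escape from a component

Consider the untruncated chain $X_{k+1}=G(X_k)+\xi_{k+1}$. Given the past, $\xi_{k+1}$ has the law of $\xi$ at $\theta=\hat\theta(X_k)$. The sample sizes are arbitrary deterministic integers in $[M,2M]$, and $\sigma=M^{-1/2}$. Fix a component $\mathcal C$ of $\mathcal Z$.

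The next lemma lets the chain travel along a ridge of local maxima. Its proof uses the Gaussian barrier from Hopf's maximum principle.

**Lemma 12.** *Let $s\in\mathcal C$, $\nabla^2W(s)\le0$ and $|X_0-s|\le2\sigma^{3/4}$. For large $M$, with probability at least $c$, the chain comes within $\sigma^{3/4}$ of $s$ in at most $C\sigma^{-1/2}$ steps. The constants are uniform in $s$.*

*Proof.* Put $Y_k:=\sigma^{-3/4}V(s)^{-1/2}(X_k-s)$. Choose constants $0<a<b$ such that $|Y_0|\le b$, and such that $|Y_k|\le2a$ implies $|X_k-s|\le\sigma^{3/4}$. Let $N$ be the first time that $|Y_k|\notin(2a,2b)$.

For $k<N$, write $Y_{k+1}=y+\zeta$, where $y:=\sigma^{-3/4}V(s)^{-1/2}(G(X_k)-s)$. Lemmas 10(c) and 11 give, conditionally on the past,
$$|y|\le|Y_k|+C\sigma^{3/4},\qquad|\mathbb E\zeta|+\mathbb E|\zeta|^3\le C\sigma^{3/4},\qquad c\sigma^{1/2}I\le\mathbb E\zeta\zeta^t\le C\sigma^{1/2}I .$$
Let $u(y):=e^{-\kappa|y|^2}$. Taylor's formula yields
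$$\mathbb Eu(y+\zeta)\ge u(y)+u(y)\,\sigma^{1/2}\bigl(2c\kappa^2|y|^2-C\kappa\bigr)-C_\kappa\sigma^{3/4}.$$
Fix $\kappa$ so that $2c\kappa^2a^2-C\kappa\ge1$. If $|y|\ge a$, then $u(y)$ is bounded below and $u(y)\ge u(Y_k)-C\sigma^{3/4}$. Hence, for small $\sigma$,
$$\mathbb Eu(Y_{k+1})\ge u(Y_k)+c'\sigma^{1/2}.$$
The same inequality holds if $|y|<a$, since then $\mathbb Eu(y+\zeta)\ge e^{-\kappa a^2}-C\sigma^{1/4}$ and $u(Y_k)\le e^{-4\kappa a^2}$.

Optional stopping gives $\mathbb EN\le C\sigma^{-1/2}$ and $\mathbb P(|Y_N|\le2a)\ge e^{-\kappa b^2}-e^{-4\kappa b^2}$. Markov's inequality for $N$ finishes the proof. ∎

**Proposition 13.** *Suppose that some point of $\mathcal C$ is not a local maximizer of $W$. There are $\delta\in(0,1/2)$ and a compact neighborhood $U$ of $\mathcal C$ with the following property. For large $M$ and every $X_0\in U$, the chain leaves $U$ within $M$ steps with probability at least $\exp(-M^{1/2-\delta})$.*

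*Proof.* As in the theory of small random perturbations [Kifer (1988)], we make the chain follow a pseudo-orbit. The Łojasiewicz inequality keeps that pseudo-orbit short.

Subtract a constant so that $W=0$ on $\mathcal C$. By Lemma 10(b), (F1) and compactness, there are $\gamma\in(0,1)$ and a compact neighborhood $U'\subset\mathcal S$ of $\mathcal C$ such that $U'\cap\mathcal Z=\mathcal C$ and, on $U'$,
$$|W|\le1,\qquad|\nabla W|\ge c|W|^{1-\gamma},\qquad W\circ G-W\ge cW^2 . \tag{6}$$
The last inequality follows from the first two and Lemma 10(a). Choose a compact neighborhood $U$ of $\mathcal C$ with $U\cup G(U)\subset\operatorname{int}U'$. For small $\sigma$, all the points constructed below lie in $U'$.

Say that the chain is *at* $y$ if it is within $\sigma$ of $y$. Since $G$ is Lipschitz on $U'$, Lemma 11(b) gives the following rule.

**(R)** If the chain is at $y$, $d(y,U)\le\sigma$ and $|y'-G(y)|\le\sigma$, then one step later it is at $y'$ with probability at least $c$.

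Set $\tau:=\sigma^{1/8}$ and
$$E_0:=U,\qquad E_1:=\{W\ge-\tau\},\qquad E_2:=\{x:d(x,\mathcal C)\le\sigma\},$$
$$E_3:=\{x:|x-y|\le\sigma\text{ for some }y\text{ with }W(y)>0\},\qquad E_4:=\{W\ge\tau/2\},\qquad E_5:=\mathcal S\setminus U .$$
We show that, from any point of $E_i\cap U$ with $i\le4$, the chain hits $\bigcup_{j>i}E_j$ within $C\sigma^{-5/4}$ steps with probability at least $\exp(-C\sigma^{\gamma/8-1})$. Since $\sigma^{-5/4}=o(M)$ and $\sigma^{\gamma/8-1}=M^{1/2-\gamma/16}$, the strong Markov property then proves the proposition with $\delta=\gamma/17$.

*Cases $i=0$ and $i=4$.* If $X_k\in U$, $|W(X_k)|\ge\tau/2$ and $|\xi_{k+1}|\le\sigma^{1/2}$, then (6) gives
$$W(X_{k+1})-W(X_k)\ge c\tau^2-C\sigma^{1/2}\ge c'\sigma^{1/4}.$$
Since $|W|\le1$ on $U$, at most $C\sigma^{-1/4}$ such steps can occur in succession. By Lemma 11(a), each step from $U$ violates the noise bound with probability at most $C\sigma^2$. So, with probability at least $1/2$ and within $C\sigma^{-1/4}$ steps, the chain goes from $E_0$ to $E_1\cup E_5$, or from $E_4$ to $E_5$.

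*Cases $i=1$ and $i=3$.* If $i=1$, put $y_0:=X_0$. If $i=3$, take $y_0$ within $\sigma$ of $X_0$ with $W(y_0)>0$. Let $\Phi:=C_0\operatorname{sgn}(W)|W|^\gamma$, with $C_0$ so large that $|\nabla\Phi|\ge2$ on $U'\cap\{W\ne0\}$.

Given $y_k$, let $y_{k+1}$ maximize $\Phi(y)-|y-G(y_k)|$ over the closed ball of radius $\sigma$ about $G(y_k)$. Stop at the first $k$ for which
$$d(y_k,U)>\sigma,\qquad\text{or}\qquad W(y_k)\ge\tau,\qquad\text{or}\qquad G(y_k)\in\mathcal C. \tag{7}$$
Before stopping, $W(y_{k+1})\ge W(G(y_k))\ge W(y_k)$. If $y_{k+1}$ lies on the boundary of the ball, then $\Phi(y_{k+1})\ge\Phi(y_k)+\sigma$. If it lies inside, then $W(y_{k+1})=0$, because $|\nabla\Phi|\ge2$ elsewhere and the subtracted function is 1-Lipschitz.

The second alternative occurs at most once. Indeed, by Lemma 10(a), $W(y_k)=0$ and $G(y_k)\notin\mathcal C$ imply $W(G(y_k))>0$. The construction therefore stops within $C\tau^\gamma/\sigma=C\sigma^{\gamma/8-1}$ steps.

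By (R), the chain is successively at all the $y_k$ with probability at least $\exp(-C\sigma^{\gamma/8-1})$. In the first case of (7), it ends in $E_5$. In the second, it ends in $E_4$, since $\tau-C\sigma\ge\tau/2$. In the third, one more use of (R) takes it to $E_2$. The third case cannot occur when $i=3$, because then $W(G(y_k))\ge W(y_0)>0$.

*Case $i=2$.* The set $\mathcal N:=\mathcal C\cap\overline{\{W>0\}}$ of nonmaximizers in $\mathcal C$ is closed and nonempty. It suffices to bring the chain to be at some $s\in\mathcal N$. Since $G(s)=s$, one use of (R) then takes it to $E_3$.

The chain starts at some $s_0\in\mathcal C$, and we may assume $s_0\notin\mathcal N$. By (F2), join $s_0$ to $\mathcal N$ by a path of bounded length in $\mathcal C$, and stop the path at its first point $s$ in $\mathcal N$. All earlier points are local maximizers. By continuity, $\nabla^2W\le0$ on the whole stopped path.

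Choose points $s_0,s_1,\dots,s_J=s$ on this path, with $|s_{j+1}-s_j|\le\sigma^{3/4}$ and $J\le C\sigma^{-3/4}$. Apply Lemma 12 to each in turn. With probability at least $\exp(-C\sigma^{-3/4})$, the chain comes within $\sigma^{3/4}$ of $s$ in at most $C\sigma^{-5/4}$ steps.

Let $y_0$ be its position at that time. Obtain $y_{k+1}$ by moving from $G(y_k)$ straight toward $s$ by the distance $\min(\sigma,|G(y_k)-s|)$. By Lemma 10(c) and induction, as long as $y_{k+1}\ne s$,
$$|y_{k+1}-s|_s\le|y_k-s|_s+C\sigma^{3/2}-c\sigma\le|y_k-s|_s-c\sigma/2 .$$
Thus $y_k=s$ after at most $C\sigma^{-1/4}$ steps. By (R), the chain follows with probability at least $\exp(-C\sigma^{-1/4})$. As $\sigma^{-3/4}\le\sigma^{\gamma/8-1}$, this case is complete. ∎

### 6.4. Proof of Theorem 3

By Lemma 10(b), $g(\mathcal L)$ is countable. Theorem 1 therefore gives $\Lambda\subseteq\mathcal L$ almost surely.

Fix $\varepsilon>0$ and a unit vector $u$, and put $f:=t(\langle u,S-\bar S(\theta)\rangle-\varepsilon)$. By A5, for small $t>0$ and uniformly on a compact set,
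$$\log\pi_\theta(e^f)\le Ct^2-t\varepsilon\le-t\varepsilon/2 .$$
Lemma 7(b), A4 and Theorem 1(i) thus give $\tilde S_n-\bar S(\theta_n)\to0$ almost surely. Hence $\theta_{n+1}-T(\theta_n)\to0$. Since $\Lambda\subseteq\mathcal L$, also $\theta_{n+1}-\theta_n\to0$. So $\Lambda$ is connected, and $\tilde S_n$ converges to a single component of $\mathcal Z$.

Let $\mathcal C$ be a component containing a nonmaximizer of $W$, and take $U,\delta$ from Proposition 13. Fix $n_0$. Consider the event that, from time $n_0$ on, no reinitialization occurs and $\tilde S_n\in U$. Its probability is at most the probability that the untruncated chain stays in $U$ from time $n_0$ on.

By A7, for arbitrarily large $M$ there is a run of $\exp(M^{1/2-\delta/2})$ iterations with sample sizes in $[M,2M]$. This run lies after $n_0$ once $M>\max_{n\le n_0}m_n$. The probability of the event is therefore at most
$$\bigl(1-e^{-M^{1/2-\delta}}\bigr)^{\lfloor M^{-1}\exp(M^{1/2-\delta/2})\rfloor},$$
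which tends to zero as $M\to\infty$.

There are countably many pairs $(\mathcal C,n_0)$. Hence the limiting component almost surely consists of local maximizers of $W$. Its image under $\hat\theta$ is a compact component of $\mathcal L$, and Lemma 10(d) completes the proof. ∎

## 7. Proofs of Propositions 4 and 6

### 7.1. Proof of Proposition 4

Both samplers satisfy A3, so sufficiency follows from Theorem 1.

Suppose that $\sum_ne^{-\varepsilon r(m_n)}=\infty$ for some $\varepsilon>0$. If $\theta_n\to1$, then reinitializations cease, because $\theta_0\ne1$, and so $\theta_n\tilde S_n\to1$. By scaling, the variables $\theta_n\tilde S_n$ are independent, and each is distributed as $\nu_{m_n}(S)$ under $\mathbb P_1$. By the Borel–Cantelli lemma, it suffices to find $\delta,c>0$ such that
$$\mathbb P_1(\nu_m(S)\ge1+\delta)\ge ce^{-\varepsilon r(m)}\qquad\text{for all }m .$$
These probabilities are positive, so only large $m$ matter. For exact sampling, use Cramér's theorem with $\delta-\log(1+\delta)<\varepsilon$.

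For the second kernel, put $k:=\lceil\sqrt{\delta m}\,\rceil$. Require that $Z_1\ge2\sqrt{\delta m}$, that the chain hold for $k-1$ steps and then refresh, and that the remaining $m-k$ states sum to at least $(1-\delta)m$. Then $\nu_m(S)\ge1+\delta$. For large $m$, the law of large numbers shows that this event has probability at least
$$e^{-2\sqrt{\delta m}}\,2^{-k-1}\ge\tfrac14e^{-3\sqrt{\delta m}} .$$
Choose $\delta$ with $3\sqrt\delta\le\varepsilon$. ∎

### 7.2. Proof of Proposition 6

*The model.* Let $P$ be a polynomial on $\mathbb R^q$ of degree $N\ge3$, vanishing to order at least three at $0$. Define
$$F(s):=\epsilon\,\frac{P(s)-|s|^{2N+2}}{1+|s|^{2N}} .$$
For small $\epsilon>0$, we have $\|\nabla^2F\|\le1/2$ everywhere. Also, $F\to-\infty$ at infinity, and $\nabla F=\epsilon\nabla P+O(|s|^{2N+1})$ near $0$.

Take $\Theta=\mathcal X=\mathcal S=\mathbb R^q$, $\mu=\mathcal N(0,I)$, $S(z)=z$ and $\psi(\theta)=\theta$. Let $-\phi$ be the convex conjugate of $|s|^2/2+F(s)$. The map $s\mapsto s+\nabla F(s)$ is an analytic diffeomorphism, so $\phi$ is analytic. Direct computation gives
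$$\pi_\theta=\mathcal N(\theta,I),\qquad\hat\theta(s)=G(s)=s+\nabla F(s),\qquad W=F+\tfrac12|\nabla F|^2 .$$
Since $F(s+2\nabla F(s))\ge F(s)+|\nabla F(s)|^2$, we have $W\le(F+\sup F)/2\to-\infty$. Thus A1–A6 hold. Both polynomials chosen below have $F>0$ at points arbitrarily close to $0$. As $W\ge F$ and $W(0)=0$, the origin is not a local maximizer of $g$.

While $\tilde S_n$ stays near $0$, there is no reinitialization, and
$$\tilde S_{n+1}=G(\tilde S_n)+\sigma_{n+1}\zeta_{n+1},\qquad\sigma_n:=m_n^{-1/2},$$
with independent standard Gaussian $\zeta_n$. For any $n_0$, with positive probability $\tilde S_{n_0}$ lies in any prescribed nonempty open set near $0$. We may therefore choose a late starting time and an open starting set.

*First case: $\alpha>1$.* This is the one-dimensional trapping phenomenon studied by Appleby et al. (2010) and Karatapanis (2018). Choose $0<a<(\alpha-1)/2$ and an odd $N$ with $(N-2)a>1$. Take $q=1$ and $P(s)=s^N$. For small $\eta$, we have $0<F'(s)\le C|s|^{N-1}$ when $0<|s|\le4\eta$.

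The variable $R_n:=\sum_{j>n}\sigma_j\zeta_j$ is Gaussian with variance $O(n^{1-\alpha})$. For large $n_0$, the event that $|R_n|\le n^{-a}$ for all $n\ge n_0$ therefore has probability at least $1/2$. It is independent of the past at time $n_0$.

Work on this event, start with $\tilde S_{n_0}\in(-3\eta/2,-\eta)$, and put $Y_n:=-(\tilde S_n+R_n)$. Then $Y_{n+1}=Y_n-F'(\tilde S_n)$. If $n^{-a}\le Y_n\le2\eta$, then $|\tilde S_n|\le2Y_n$ and
$$Y_n\ge Y_{n+1}\ge Y_n-C'Y_n^{N-1}\ge n^{-a}-C'n^{-a(N-1)}\ge(n+1)^{-a}.$$
Here $\eta$ is so small that $t-C't^{N-1}$ increases on $[0,2\eta]$, and $n_0$ is large. By induction, $Y_n$ is positive and nonincreasing. Hence $\tilde S_n$ converges to a zero of $F'$ in $[-2\eta,0]$, which must be $0$.

*Second case: $\alpha\le1$.* Here the exit is a narrow channel in high dimension, which creates an entropic barrier. Choose an integer $k>2/\alpha$, write $s=(x,y)\in\mathbb R\times\mathbb R^{8k}$, and set
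$$P:=x^9-2x^2|y|^2-|y|^4,\qquad u:=x^4-x^2|y|^2+|y|^4,\qquad J:=u^k .$$
Then $|s|^4/4\le u\le|s|^4$ and
$$\langle\nabla u,\nabla(P-x^9)\rangle=-8|y|^2(x^4+2|y|^4),\qquad|\nabla(P-x^9)|\le C|y||s|^2 .$$
Taylor's formula gives, near $0$,
$$J(G(s))\le J(s)-c|y|^2|s|^{4k}+C|s|^{4k+7}.$$
The Laplacian of $J$ is a homogeneous polynomial in $x^2$ and $|y|^2$. At $y=0$, it equals $\{4k(4k-1)-16k^2\}x^{4k-2}=-4kx^{4k-2}$. Since $G(s)-s=O(|s|^3)$, it follows that, near $0$,
$$(\operatorname{tr}\nabla^2J)(G(s))\le-c|s|^{4k-2}+C|y|^2|s|^{4k-4}.$$
Expanding the Gaussian expectation gives, for small $s$ with $|s|\ge\sigma$,
$$\begin{aligned}\mathbb EJ(G(s)+\sigma\zeta)-J(s)\le{}&-c|y|^2|s|^{4k}-c\sigma^2|s|^{4k-2}\\&+C\bigl(\sigma^2|y|^2|s|^{4k-4}+|s|^{4k+7}+\sigma^4|s|^{4k-4}\bigr).\end{aligned}$$

Take $R$ large and then $\sigma$ small. For $R\sigma^{1/2}\le|s|\le2\sigma^{1/4}$, the first error term is absorbed by the first negative term, and the other two by half of the second. The right side is then at most $-c\sigma^{3/2}J(s)$. For $|s|\le R\sigma^{1/2}$, the expectation itself is at most $C\sigma^{2k}$. Thus
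$$\mathbb EJ(G(s)+\sigma\zeta)\le(1-c\sigma^{3/2})J(s)+C\sigma^{2k},\qquad|s|\le2\sigma^{1/4}. \tag{8}$$

Put $Y_n:=\sigma_n^{-k}J(\tilde S_n)$. Since $m_{n+1}\le m_n+1$, we have $(\sigma_n/\sigma_{n+1})^k\le1+C\sigma_{n+1}^2$. For large $n$, $Y_n\le1$ implies $|\tilde S_n|\le\sqrt2\,\sigma_n^{1/4}\le2\sigma_{n+1}^{1/4}$. Then (8) gives
$$\mathbb E[Y_{n+1}\mid\tilde S_0,\dots,\tilde S_n]\le Y_n+C\sigma_{n+1}^k .$$
As $k\alpha>2$, we can choose $n_0$ with $C\sum_{n>n_0}\sigma_n^k\le1/4$, and start with $Y_{n_0}<1/4$. The process $Y_n+C\sum_{j>n}\sigma_j^k$, stopped when $Y_n>1$, is a nonnegative supermartingale with initial value at most $1/2$. With probability at least $1/2$, it is never stopped. On that event, $\tilde S_n\to0$ and hence $\theta_n\to0$. ∎

## References

Appleby, J., Kelly, C., Mao, X. and Rodkina, A. (2010). On the local dynamics of polynomial difference equations with fading stochastic perturbations. *Dyn. Contin. Discrete Impuls. Syst. Ser. A* **17** 401–430.

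Azizian, W., Iutzeler, F., Malick, J. and Mertikopoulos, P. (2024). What is the long-run distribution of stochastic gradient descent? A large deviations analysis. arXiv:2406.09241.

Bierstone, E. and Milman, P. D. (1988). Semianalytic and subanalytic sets. *Publ. Math. IHÉS* **67** 5–42.

Brandière, O. (1998). The dynamic system method and the traps. *Adv. in Appl. Probab.* **30** 137–151.

Chan, K. S. and Ledolter, J. (1995). Monte Carlo EM estimation for time series models involving counts. *J. Amer. Statist. Assoc.* **90** 242–252.

Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. *Theory Probab. Appl.* **13** 691–696.

Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *J. Roy. Statist. Soc. Ser. B* **39** 1–38.

Fort, G. and Moulines, E. (2003). Convergence of the Monte Carlo expectation maximization for curved exponential families. *Ann. Statist.* **31** 1220–1259.

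Homem-de-Mello, T. (2003). Variable-sample methods for stochastic optimization. *ACM Trans. Model. Comput. Simul.* **13** 108–133.

Karatapanis, K. (2018). One-dimensional system arising in stochastic gradient descent. arXiv:1802.06760.

Karimi, B., Wai, H.-T., Moulines, E. and Li, P. (2022). Minimization by incremental stochastic surrogate optimization for large scale nonconvex problems. In *Algorithmic Learning Theory*, PMLR **167**.

Kifer, Y. (1988). *Random Perturbations of Dynamical Systems*. Birkhäuser, Boston.

Lartigue, T., Durrleman, S. and Allassonnière, S. (2020). Deterministic approximate EM algorithm; application to the Riemann approximation EM and the tempered EM. arXiv:2003.10126.

Neath, R. C. (2013). On convergence properties of the Monte Carlo EM algorithm. *IMS Collections* **10** 43–62.

Pemantle, R. (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.* **18** 698–712.

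Qiu, J., Ma, B., Milzarek, A. and Zhang, J. (2026). Stochastic saddle avoidance beyond unit excitation and smoothness: a pathwise Lyapunov–Perron framework. arXiv:2608.03001.

Roberts, G. O. and Rosenthal, J. S. (1997). Geometric ergodicity and hybrid Markov chains. *Electron. Comm. Probab.* **2** 13–25.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.* **20** 595–601.

Wei, G. and Tanner, M. (1990). A Monte Carlo implementation of the EM algorithm and the poor man's data augmentation algorithms. *J. Amer. Statist. Assoc.* **85** 699–704.

Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.* **22** 94–116.
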